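# Derivative Followers on Static Unimodal Profits: Exact Deterministic Limits and a Randomized Rate Beyond Fibonacci Search

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A derivative follower adjusts a price by comparing the current profit with the previous one. We ask how fast such comparisons can locate the optimum of a fixed, noise-free, unimodal profit function of one variable. For deterministic algorithms that compare each profit with the preceding $k$ profits, we find the exact worst-case accuracy for every $k$ and every number of periods. The best rate of convergence rises from $\sqrt2$ at $k=1$ to the golden ratio of Fibonacci search. Randomization exceeds both of these limits. In particular, a randomized follower that stores its best profit encloses the optimum in an interval of length $\varepsilon$ after at most $\frac{45}{32}\log_2(1/\varepsilon)+9$ periods in expectation, for every unimodal function. Its answer is always correct. The coefficient is $1.40625$, against $1.4404\ldots$ for Fibonacci search. We also prove lower bounds for randomized algorithms, which do not match the upper bounds.

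*Keywords and Phrases:* dynamic pricing, derivative follower, unimodal search, Fibonacci search, randomized algorithms, lower bounds

## 1. Introduction

A firm that learns its price by experiment spends a trading period on each trial. The derivative follower (DF) is one of the simplest rules for such experiments [6, 3]. It moves the price in one direction and turns around when the profit drops. Van Bragt, Somefun, Kutschinski and La Poutré [2] give it an adaptive step-size and prove that the resulting algorithm, the i-ADF, converges on static unimodal profit functions. They give no rate, and they remark that Fibonacci search is the better tool when speed on such functions is the aim.

This remark raises two questions. How much speed must be lost by comparing only recent profits? And is Fibonacci search really out of reach for a follower?

The benchmark is due to Kiefer [10]. Among deterministic algorithms that make $n$ evaluations on the unit interval, the infimum of the worst-case length of the final interval is $1/F_{n+1}$, where $F_1=F_2=1$ are the first Fibonacci numbers. Each evaluation thus gains a factor $\varphi=1.6180\ldots$ in the long run. Later work treats a prescribed first evaluation [13], discrete and unbounded domains [5], and observations that arrive late [1]. In our model, observations arrive at once but expire. Work on several variables [4, 9] concerns orders of magnitude rather than the leading constant. Pronzato, Wynn and Zhigljavsky [11] obtain ergodic rates better than $\varphi$, for functions that are locally symmetric about the optimum. We know of no earlier algorithm that improves on $\varphi$ for every unimodal function.

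We answer the first question exactly for deterministic algorithms. Fibonacci search turns out to be the limiting case of a family whose first member has rate $\sqrt2$. A DF with predetermined step-sizes attains this rate.

For the second question we borrow a rule from the multi-variable algorithm of [2]: if the first step fails, go back and try the other direction. We combine it with a randomly shifted grid, a random first direction, and division of the step-size by four. The result is asymptotically faster than Fibonacci search. Its deterministic skeleton is a pattern search in the style of Hooke and Jeeves [7], and our argument uses the idea of backwards analysis [12].

Section 2 describes the model and the algorithms. Section 3 states the results, and Section 4 discusses what remains open. The appendices contain pseudo code and proofs.

## 2. The Price Search Model

### 2.1 The seller

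As in [2], a profit function $f:\mathbb R\to\mathbb R$ is *unimodal* if it is strictly increasing on $(-\infty,x_g]$ and strictly decreasing on $[x_g,\infty)$. Continuity is not required. Throughout, $f$ is independent of time, comparisons are exact, and the seller knows that $x_g\in[0,1]$.

In period $t$ the seller posts a price $x(t)\in\mathbb R$. A seller with *memory* $k$ then learns whether $f(x(t))<f(x(s))$, for each of the preceding $k$ periods $s$. This outcome is called a *drop*. All prices and all outcomes of comparisons may be kept forever. We allow $k=\infty$. Every DF, whatever its rule for turning past drops into step-sizes, has memory 1.

The seller finishes by naming a *bracket*, a closed interval that must contain $x_g$. For a randomized algorithm this must hold for every outcome of the random choices. The function $f$ is fixed before those choices are made.

An algorithm has *rate* $\lambda$ if, for every $f$, it produces a bracket of length at most $\varepsilon$ within $\log_\lambda(1/\varepsilon)+O(1)$ periods. For randomized algorithms we count the expected number of periods.

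### 2.2 The splitting follower

This algorithm has memory 1. Let $z=0.8191\ldots$ be the positive root of $z^3+z^4=1$. The seller stands at one end of a cell containing $x_g$ and crosses a fraction $z^3$ of it. A drop shows that the optimum has been passed. If there is no drop, a further very small step decides on which side the optimum lies. The seller then repeats the process in the appropriate part of the cell.

The first cell has a random position and orientation. After the initialization, the algorithm turns exactly when a DF would. Algorithm 1 in Appendix 1 gives the details.

### 2.3 The quartering follower

This algorithm stores its best price $X$ and the profit at $X$. The stored profit can be arbitrarily old, so the algorithm has memory $\infty$ in our sense.

It works in stages. Each stage divides the step-size by four and chooses a direction at random. The seller steps away from $X$ until the profit drops or three steps have been made. If the very first step gives a drop, the seller does the same in the other direction.

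A parameter $\theta$ governs the choice of direction. If $X$ moved during the preceding stage, the direction of that move is chosen with probability $(1+\theta)/2$. Otherwise a fair coin is used. Algorithm 2 in Appendix 1 gives the details.

## 3. Results

### 3.1 Deterministic algorithms

Put $N_k(0)=1$ and, for $n\ge1$,

$$N_k(n)=N_k(n-m)+\sum_{j=2}^{m}N_k(n-j),\qquad m=\min(n,k+1).\tag{3.1}$$

**Proposition 1** *Among deterministic algorithms with memory $k$ that use $n$ periods, the infimum of the worst-case bracket length is exactly $1/N_k(n)$.*

For example, $N_1(n)=2^{\lfloor n/2\rfloor}$ and $N_\infty(n)=F_{n+1}$. For finite $k$, induction on (3.1) gives $N_k(n)=\Theta(\lambda_k^n)$, where $\lambda_k>1$ solves

$$\lambda^{-2}+\lambda^{-3}+\dots+\lambda^{-(k+1)}+\lambda^{-(k+1)}=1 .$$

The loss relative to Fibonacci search has a simple cause. After $k$ consecutive drops, the best profit expires, and a period must be spent on a new reference point. The proof, like all others, is in Appendix 2.

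The optimal rate for memory 1 requires neither waiting periods nor adaptive step-sizes.

**Proposition 2** *Let a DF start at $x(1)=0$ in the positive direction, and let its step into period $t$ have length $\sigma(t)=(\sqrt2-1)2^{-(t-1)/2}$. Then $|x(t)-x_g|\le2^{-(t-1)/2}$ for all $t\ge1$.*

By comparison, the i-ADF divides its step-size by $\alpha=10/7$ at a turn, and it never turns twice in succession on a static unimodal function [2, Lemma 3]. Its steps therefore shrink at a rate of at most $\sqrt{10/7}<1.196$.

### 3.2 A follower that is faster than Fibonacci search

**Proposition 3** *Let $f$ be any unimodal function with $x_g\in[0,1]$, and let $0<\varepsilon\le1$. The quartering follower always returns a bracket of length at most $\varepsilon$. Let $T_\varepsilon$ be the number of periods it uses.*

*(a) If $\theta=0$, then $\mathbb E\,T_\varepsilon\le\frac{23}{16}\log_2(1/\varepsilon)+9$. If the run is continued indefinitely, then almost surely $\limsup_{\varepsilon\to0}T_\varepsilon/\log_2(1/\varepsilon)\le\frac{23}{16}$.*

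*(b) If $\theta=\frac29$, then $\mathbb E\,T_\varepsilon\le\frac{45}{32}\log_2(1/\varepsilon)+9$.*

Both $23/16=1.4375$ and $45/32=1.40625$ are smaller than $1/\log_2\varphi=1.4404\ldots$.

Three lemmas explain this result. The first says that the best point of a randomly shifted grid is uniformly distributed on an interval, however lopsided $f$ may be.

**Lemma 1** *For each $h>0$ there is an interval $I_h=[l(h),l(h)+h]$ containing $x_g$ such that $f(x+h)>f(x)$ for $x<l(h)$ and $f(x+h)<f(x)$ for $x>l(h)$. If $d<h$, then $I_d\subset I_h$. If $U$ is uniform modulo $h$, then the most profitable point of $U+h\mathbb Z$ is almost surely unique, and it is uniform on $I_h$.*

Let $q_i$ be the fraction of $I_{2^{-i}}\setminus I_{2^{-i-1}}$ that lies to the left of $x_g$. Define

$$p_i=\tfrac13(2q_i+q_{i+1}),\qquad s_i=\min\left(p_i,\,1-p_i,\,\tfrac13\right).\tag{3.2}$$

Then $p_i$ is the corresponding fraction for $I_{2^{-i}}\setminus I_{2^{-i-2}}$. The number $s_i$ measures how balanced $f$ is at this scale.

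*Stage $i$* is the stage that reduces the step-size from $2^{-i}$ to $2^{-i-2}$. A fair coin at the start decides whether the odd or the even stages are used. The next two lemmas are conditional on stage $i$ being used. Let $D\in\{-1,0,1\}$ be the sign of the change in $X$ during that stage. Let $D'$ be the same sign for the preceding stage, with $D'=0$ if there is none.

**Lemma 2** *The expected number of periods in stage $i$ is $\frac{23}{8}-\frac34s_i-\frac\theta2\,\mathbb E[D'D]$.*

With a fair coin, the worst functions are thus the completely lopsided ones. If such a function leans the same way at every scale, it pays to repeat the previous direction. If it changes sides, it must be balanced at an intermediate scale. The last lemma quantifies this alternative.

**Lemma 3** *For $i\ge1$, we have $\Pr(D'D\ne0)=\frac9{16}$ and*

$$\Pr(D'D=-1)\le\tfrac9{16}\,(2s_{i-2}+3s_{i-1}+s_i).$$

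A change of sides that hurts the odd stages therefore helps the even stages, and conversely. The choice $\theta=2/9$ makes these effects cancel in our bound.

### 3.3 Randomized algorithms with memory 1

**Proposition 4** *For every unimodal $f$ with $x_g\in[0,1]$ and every $0<\varepsilon\le\frac14$, the splitting follower returns a bracket of length at most $\varepsilon$. It has rate $z^{-2}=1.4902\ldots$.*

The reason is that two prices on opposite sides of $x_g$ are equally likely to be visited in either order. One of the two orders produces a drop, which saves a period. The unequal split matches the unequal costs, as in lopsided search trees [8].

Randomization cannot make a DF as fast as bisection, however.

**Proposition 5** *Let $\mu=1.7548\ldots$ be the real root of $\mu(\mu-1)^2=1$. Every randomized algorithm with memory 1 that returns brackets of length at most $\varepsilon$ needs at least $\log_\mu(1/\varepsilon)-3$ periods in expectation on some unimodal function. For unlimited memory the same holds with 2 in place of $\mu$, even if the profits themselves are observed.*

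The table collects the best possible rates, rounded to three decimals.

| Memory | Deterministic | Randomized |
|---|---|---|
| 1 | 1.414 | between 1.490 and 1.755 |
| 2 | 1.521 | between 1.521 and 2 |
| 3 | 1.566 | between 1.566 and 2 |
| unlimited | 1.618 | between 1.637 and 2 |

## 4. Conclusions

On static unimodal profits with a known initial bracket, the rate of a deterministic DF can be raised to $\sqrt2$ and no further. Proposition 1 gives the exact value of each additional period of memory. A follower that stores one profit and tosses coins is asymptotically faster than the worst case of every deterministic search.

The proven saving over Fibonacci search is about 2.4% in the leading term. Because of the additive constant, we claim no advantage at everyday accuracies. Our results also do not cover noise or moving optima, and following a moving optimum is a main purpose of the i-ADF.

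We have not determined the optimal randomized rates. In particular, we do not know whether a randomized algorithm with memory 1 can reach $\varphi$, or whether the optimal rate with unlimited memory is strictly below 2.

# APPENDICES

## 1. Technical description of the randomized followers

**Algorithm 1** The splitting follower. A drop is relative to the preceding period.

```
1 δ = ε²; draw U uniformly from [0,1); post U; post U+δ
2 take the cell [U-1,U] after a drop, and [U,U+1] otherwise
3 call its ends x and w, in uniformly random order; post x
4 while (|w-x| > ε/2)                         //one round
5   y = x + z³(w-x); post y
6   if (no drop) post y + δ*sign(w-x)
7   if (the last posted price gave a drop) w = x
8   x = y
9 return the cell between x and w, extended by δ at both ends
```

**Algorithm 2** The quartering follower.

```
1 draw h uniformly from {1,2}, then U uniformly from [0,h)
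2 post U-h, U, U+h; X = a most profitable one of these; D = 0
3 while (2h > ε)                              //one stage
4   h = h/4; X_old = X
5   draw G from {-1,+1}, with Pr(G = +1) = (1 + θD)/2
6   climb(G)
7   if (X = X_old) climb(-G)
8   D = sign(X - X_old)
9 return [X-h, X+h]

climb(G): repeat at most three times
    post X + Gh
    if (f(X + Gh) < f(X)) leave climb         //f(X) is stored
    else X = X + Gh
```

## 2. Proofs

We use two immediate consequences of unimodality. First, if $x<y$, then $f(y)\ge f(x)$ implies $x_g\ge x$, and $f(y)\le f(x)$ implies $x_g\le y$. Second,

$$x<u<y\quad\Longrightarrow\quad f(u)>\min(f(x),f(y)).\tag{A.1}$$

**Proof of Proposition 1.** Memory $\infty$ is the same as memory $n$, so we may take $k$ finite. For $0\le c\le k$ put $S(0,c)=1$. For $r\ge1$ put

$$S(r,0)=S(r-1,k),\qquad S(r,c)=S(r-1,c-1)+S(r-1,0)\quad(c\ge1).$$

Unrolling the second relation shows that $S(r,0)$ satisfies (3.1). We write $N(r)=S(r,0)=N_k(r)$ and $N(-1)=0$.

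**Lemma 4** *For $r\ge0$, $S(r,c)$ is nondecreasing in $c$, and $N(r)\le N(r+1)\le N(r)+N(r-1)$.*

PROOF. The case $r=0$ is immediate. For $r\ge1$, the induction hypothesis gives

$$S(r,1)=2N(r-1)\ge N(r-1)+N(r-2)\ge S(r,0).$$

Monotonicity for $c\ge1$ is inherited from $r-1$. Hence $N(r+1)=S(r,k)\ge N(r)$. Also,

$$N(r+1)=S(r-1,k-1)+N(r-1)\le S(r-1,k)+N(r-1)=N(r)+N(r-1).$$

QED

*Lower bound.* Rescale the initial interval to any length greater than $N(n)$. We construct a function on which the final bracket is longer than 1.

We maintain an open interval $(a,b)$, initially the interior of the given one. Outside $(a,b)$, the function is already defined and bounded above. It is strictly increasing on the left and strictly decreasing on the right. All values inside $(a,b)$ will exceed all values defined so far. Whenever a piece is removed from an end of $(a,b)$, we define $f$ on it to be bounded, strictly monotone in the appropriate direction, and larger than all earlier values.

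Among the last $k$ posted prices, at most one distinct price $x$ will lie in $(a,b)$. Let $c$ be the number of further periods in which $x$ remains available for comparison, with $c=0$ if there is no such price. With $r$ periods left, we maintain

$$b-a>S(r,c).$$

Suppose that the seller posts $y$. There are two cases.

(a) The price $y$ is outside $(a,b)$, or $c=0$, or $y=x$. All comparisons are then already determined, and we leave $(a,b)$ unchanged. Whatever the new value $c'$ is, Lemma 4 gives $S(r-1,c')\le S(r-1,k)=S(r,0)\le S(r,c)$.

(b) Otherwise $x$ and $y$ are distinct points of $(a,b)$, say $x<y$. Since

$$(y-a)+(b-y)>S(r-1,c-1)+S(r-1,0),$$

either $y-a>S(r-1,c-1)$ or $b-y>S(r-1,0)$. In the first case we keep $(a,y)$, so that $c'=c-1$. In the second we keep $(y,b)$, so that $c'=0$. The value $f(y)$ is now defined, which determines all comparisons in this period.

At the end, $b-a>1$. We can complete $f$ with its peak at any point of $(a,b)$ without changing an answer. The bracket must therefore contain $(a,b)$.

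*Upper bound.* Rescale the initial interval to length $N(n)$ and fix $0<\delta<\frac12$. With $r$ periods left, the seller has a bracket and a counter $c$, initially 0. If $c\ge1$, the bracket contains a reference price that is available for $c$ more comparisons. We maintain two conditions:

(i) The bracket has length at most $S(r,c)+2\delta$.

(ii) If $c\ge1$, the reference price divides it into parts of lengths at most $N(r-1)+2\delta$ and $N(r)+2\delta$.

Suppose that $c=0$ and that the bracket has length $L$. Post the price at distance $\min(L,N(r-1))$ from one end. By Lemma 4 the other part has length at most $N(r-2)+2\delta$. Since $S(r,0)=S(r-1,k)$, both conditions hold for $(r-1,k)$.

Suppose that $c\ge1$, and let the parts have lengths $A\le B$. Then $A\le N(r-1)+2\delta$ and $B\le N(r)+2\delta$. If $B\le\delta$, the bracket is already shorter than 1. Otherwise step from the reference price into the longer part by

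$$d=\max(B-N(r-1),\delta)\le N(r-2)+2\delta .$$

If there is no drop, the new price becomes the reference. The new parts have lengths $d$ and $B-d\le N(r-1)$. Their sum is $B\le S(r-1,k)+2\delta$, so both conditions hold for $(r-1,k)$.

If there is a drop, the reference is kept, and the parts have lengths $d$ and $A$. This gives (ii) for $(r-1,c-1)$. If $d=B-N(r-1)$, then

$$A+d\le S(r,c)-N(r-1)+2\delta=S(r-1,c-1)+2\delta .$$

If $d=\delta$, then $A+d\le B+\delta\le N(r-1)+2\delta\le S(r-1,c-1)+2\delta$. So (i) holds too.

The final bracket has length at most $1+2\delta$, and $\delta$ is arbitrarily small. QED

**Proof of Proposition 2.** Put $R(t)=2^{-(t-1)/2}$. Then

$$R(t)-\sigma(t+1)=R(t+1)=\sigma(t)+\sigma(t+1).$$

We claim that, seen in the direction of the next step, $x_g$ lies at most $R(t)$ ahead of $x(t)$ and at most $\sigma(t)$ behind it. This holds for $t=1$.

If the next step gives no drop, then $x_g$ is not behind $x(t)$. It therefore lies at most $\sigma(t+1)$ behind $x(t+1)$ and at most $R(t)-\sigma(t+1)$ ahead. If the step gives a drop, then $x_g$ is not beyond $x(t+1)$. After the turn, it lies ahead by at most $\sigma(t)+\sigma(t+1)$. This proves the claim. The proposition follows because $\sigma(t)\le R(t)$. QED

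**Proof of Lemma 1.** The difference $f(x+h)-f(x)$ is positive for $x\le x_g-h$, negative for $x\ge x_g$, and strictly decreasing in between. Let $l(h)\in[x_g-h,x_g]$ be the point where it changes sign.

Let $d<h$. If $x<l(h)$, then $f(x+h)>f(x)$, so (A.1) gives $f(x+d)>f(x)$. Hence $x\le l(d)$, and so $l(h)\le l(d)$. The mirror argument gives $l(d)+d\le l(h)+h$.

Almost surely, the grid $U+h\mathbb Z$ misses $l(h)$. It then has exactly one point in $I_h$. Profits along the grid strictly increase up to that point and strictly decrease after it. The point is uniform on $I_h$ because $U$ is uniform modulo $h$. QED

**Proof of Lemma 2.** We first show that, between stages, $X$ is a most profitable point of $U+h\mathbb Z$. This holds initially because $U-h<x_g\le U+h$.

Suppose that it holds for $h$, and put $d=h/4$. Since $f(X\pm4d)\le f(X)$, (A.1) gives $f(X\pm3d)>f(X\pm4d)$. Every most profitable point of $X+d\mathbb Z$ is therefore within three steps of $X$, and lines 6–7 find one. In particular, the values of $X$ between stages are almost surely determined by $U$, regardless of the directions drawn.

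Let $Jd$ be the change in $X$ during the stage, so that $D=\operatorname{sign}J$. If $J=0$, the stage takes two periods. Otherwise, almost surely, it takes $\min(|J|+1,3)$ periods, plus one if $G=-D$. Its length is thus

$$C=2+\mathbf 1[|J|\ge2]+\mathbf 1[G=-D].\tag{A.2}$$

By Lemma 1, the old $X$ is uniform on $I_h$, and the new $X$ is the point of $X+d\mathbb Z$ in $I_d$. The parts of $I_h$ to the left and right of $I_d$ have lengths $3p_id$ and $3(1-p_i)d$. Consequently,

$$\Pr(D\ne0)=\tfrac34,\qquad\Pr(D=1)=\tfrac34p_i,\qquad\Pr(J=3)=\tfrac34\max(p_i-\tfrac23,0),\tag{A.3}$$

and

$$\Pr(|J|=1)=\frac{\min(3p_i,1)+\min(3-3p_i,1)}4=\frac{1+3s_i}4 .$$

So $\Pr(|J|\ge2)=\frac12-\frac34s_i$. Since $\mathbb E[G\mid U]=\theta D'$, we also have

$$\Pr(G=-D)=\tfrac12\mathbb E\big[|D|-GD\big]=\tfrac38-\tfrac\theta2\mathbb E[D'D].$$

Substituting in (A.2) completes the proof. QED

**Proof of Lemma 3.** Put $h=2^{-i}$. Let $X$ be the best price between the two stages, and let $J'h$ be its change during the earlier stage.

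Conditioning on $X$ amounts to conditioning on the grid $U+h\mathbb Z$, and it determines $D$. Given this grid, $U+4h\mathbb Z$ is equally likely to be each of its four subgrids of spacing $4h$. So $J'$ is conditionally uniform modulo 4. Since $|J'|\le3$,

$$\Pr(J'=0\mid X)=\tfrac14,\qquad\Pr(J'=j\mid X)\le\tfrac14\quad\text{for all }j.\tag{A.4}$$

With (A.3), this gives $\Pr(D'D\ne0)=\frac9{16}$. If $s_{i-1}=\frac13$, the claimed inequality follows at once.

Otherwise we may assume that $p_{i-1}<\frac13$, exchanging left and right if necessary. Then

$$3s_{i-1}=2q_{i-1}+q_i.\tag{A.5}$$

If $D'D=-1$, then one of the following two events occurs.

(a) $D'=1$ and $D\ne0$. We show that this has probability at most $\frac9{16}(2s_{i-2}+2q_{i-1})$. If $p_{i-2}\le\frac13$, then (A.3) bounds the probability by $\frac34s_{i-2}$, which suffices. Otherwise put $e=\max(p_{i-2}-\frac23,0)$. By (3.2), $s_{i-2}=\frac13-e$ and $e\le q_{i-1}/3$. Apply (A.4) to $J'=1,2$ and (A.3) to $J'=3$. The probability is at most

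$$2\cdot\tfrac14\cdot\tfrac34+\tfrac34e=\tfrac98s_{i-2}+\tfrac{15}8e\le\tfrac98s_{i-2}+\tfrac58q_{i-1},$$

which also suffices.

(b) $D'\ne0$ and $D=1$. By (A.3) and (A.4), this has probability $\frac9{16}p_i$. We show that $p_i\le s_i+q_i$. This is clear if $p_i\le\frac13$. In the other cases we use $p_i\le(1+2q_i)/3$. If $\frac13\le p_i\le\frac23$, it gives $p_i-s_i\le\frac23q_i$. If $p_i\ge\frac23$, it gives $p_i-s_i=2p_i-1\le(4q_i-1)/3\le q_i$.

Adding the two bounds and using (A.5) proves the lemma. QED

**Proof of Proposition 3.** Since $X$ is a most profitable point of its grid, $x_g\in[X-h,X+h]$. The output is therefore always a bracket.

Put $M=\lceil\log_2(1/\varepsilon)\rceil$. The initialization takes three periods. The first stage has index $-1$ or $0$ and takes at most four. Each of the stages $1,\dots,M$ is used with probability $\frac12$, and there are no others.

(a) For $\theta=0$, Lemma 2 gives

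$$\mathbb E\,T_\varepsilon\le7+\tfrac{23}{16}M\le\tfrac{23}{16}\log_2(1/\varepsilon)+9 .$$

For the almost sure statement, fix the initial step-size and let $C_i$ be the length of stage $i$. By (A.2), $C_i$ depends only on an independent coin and on the value $J$ of that stage. As a function of $U$ modulo $2^{-i}$, this value is constant on each of at most seven arcs.

Let $j>i$ be another stage that is used. Given $U$ modulo $2^{-j}$, the residue of $U$ modulo $2^{-i}$ is uniform on $2^{j-i}$ equally spaced points. This conditioning changes the probability of each arc by at most $2^{i-j}$. Hence $|\operatorname{Cov}(C_i,C_j)|=O(2^{i-j})$, and the total length of the first $m$ stages has variance $O(m)$.

By Chebyshev's inequality and the Borel–Cantelli lemma, this total is almost surely within $o(m)$ of its mean as $m$ runs through the squares. Since $C_i\le4$, the same holds for all $m$. The mean is at most $\frac{23}8m$, and accuracy $\varepsilon$ takes $\frac12\log_2(1/\varepsilon)+O(1)$ stages.

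(b) Lemma 3 gives

$$\mathbb E[D'D]\ge\tfrac9{16}-\tfrac98(2s_{i-2}+3s_{i-1}+s_i).$$

For $\theta=\frac29$, Lemma 2 therefore bounds the expected length of stage $i\ge1$, given that it is used, by

$$\tfrac{45}{16}+\tfrac18(2s_{i-2}+3s_{i-1}-5s_i).$$

The last terms telescope when summed over $i=1,\dots,M$. Since $0\le s_i\le\frac13$, their sum is less than 1. Thus

$$\mathbb E\,T_\varepsilon\le7+\tfrac12\left(\tfrac{45}{16}M+1\right)\le\tfrac{45}{32}\log_2(1/\varepsilon)+9 .$$

QED

**Proof of Proposition 4.** At the start of a round, the last posted price is within $\delta$ of $x$. Also $|y-x|>z^3\varepsilon/2>\delta$, so the step to $y$ points towards $w$. A drop in this round shows that $x_g$ is at most $\delta$ beyond $y$. If there is no drop, then $x_g$ is not before $y$. By induction, $x_g$ is always within $\delta$ of the cell. The output is thus a bracket of length at most $\varepsilon/2+2\delta\le\varepsilon$. There are always $O(\log(1/\varepsilon))$ rounds.

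We first count periods in an *ideal run*. In such a run, each small step costs a period, reveals the side of $x_g$ exactly, and leaves the price where it was.

Let $V=|x_g-x|/|w-x|$ and $\omega=\operatorname{sign}(w-x)$. Initially $V$ is uniform on $[0,1]$, and $\omega$ is an independent fair sign. Call a round *near* if $V<z^3$ and *far* otherwise. In either case the new $V$ is an affine function of the old one, mapping the relevant subinterval onto $[0,1]$. The sign $\omega$ changes exactly in near rounds. Given the sequence of round types so far, $V$ therefore remains uniform, $\omega$ remains an independent fair sign, and the cell length is determined.

A far round costs two periods. Now condition on a sequence of types that ends in a near round. For either value of $\omega$, the new cell is uniformly placed around $x_g$. Its position is thus independent of the order in which its two ends were posted. By Lemma 1, the ends almost surely have different profits. The first step of the round therefore gives a drop with probability $\frac12$, and the round has expected cost $\frac32$.

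Put $\lambda=z^{-2}$. A near round multiplies the cell length by $z^3=\lambda^{-3/2}$, and a far round multiplies it by $z^4=\lambda^{-2}$. The expected cost of every round thus equals the decrease in $\log_\lambda$ of the cell length. The final length exceeds $z^4\varepsilon/2$. Summing over the rounds, the ideal run has expected length $\log_\lambda(1/\varepsilon)+O(1)$.

Finally, compare the real and ideal runs under the same random choices. The nesting in Lemma 1 shows that $l$ is 1-Lipschitz. The two runs therefore receive the same answers unless one of the following occurs in the ideal run:

- $U$ or some $y$ is within $\delta$ of $x_g$;
- in some round, $\min(x,y)$ is within $2\delta$ of $l(|y-x|)$.

Given $\omega$ and the earlier round types, $y-x$ is fixed and $x$ is uniform on an interval longer than $\varepsilon/2$. These events thus have total probability $O((\delta/\varepsilon)\log(1/\varepsilon))$. They change the expected length by $O(\varepsilon\log^2(1/\varepsilon))=O(1)$. QED

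**Proof of Proposition 5.** For $v\in[0,1]$, let $f_v(x)=e^x$ if $x\le v$ and $f_v(x)=-e^x$ if $x>v$. This function is unimodal with peak $v$. Of two distinct prices, the larger is more profitable exactly when it is at most $v$.

Fix the random choices of an algorithm with memory 1. Call the current price *low* if it is at most every $v$ consistent with the answers so far. Call it *high* if it exceeds every such $v$. Let $a_r$ be the largest possible number of answer sequences in $r$ further periods. Define $b_r$ and $c_r$ in the same way for a low and a high current price, respectively.

Suppose that the price moves from $x$ to $y$.

- If $x$ is high, the answer is known in advance.
- If $y>x$, the answer makes $y$ either low or high.
- If $y<x$, the answer tells whether $x\le v$, and in that case $y$ is low.
- If $y=x$, nothing changes.

Since $c_r\le a_r$, it follows that

$$a_r\le a_{r-1}+b_{r-1},\qquad b_r\le b_{r-1}+c_{r-1},\qquad c_r\le a_{r-1}.$$

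We have $a_0=b_0=c_0=1$ and $\mu(\mu-1)^2=1$. Induction gives

$$a_r\le\mu^{r+1},\qquad b_r\le(\mu-1)\mu^{r+1},\qquad c_r\le\mu^r .$$

The first period yields no comparison, so $n$ periods yield at most $\mu^n$ answer sequences. A run that stops earlier can be padded by repeating its last price.

Now draw $v$ uniformly from $[0,1]$. Each answer sequence on which the algorithm has stopped gives one bracket, of length at most $\varepsilon$. After averaging over the random choices, the probability of stopping within $n$ periods is therefore at most $\varepsilon\mu^n$. With $m=\lfloor\log_\mu(1/\varepsilon)\rfloor$, the expected number of periods is at least

$$\sum_{n=0}^{m-1}(1-\varepsilon\mu^n)\ge m-\frac1{\mu-1}\ge\log_\mu(1/\varepsilon)-3 .$$

For some fixed $v$, the expectation is at least this average.

For unlimited memory, the profit at any given price takes at most two values as $v$ varies. There are thus at most $2^n$ sequences of observed profits, and the same calculation applies. QED
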